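# OutcomeIV: Learning from Unlabeled Outcomes for Oracle Inference with the Fewest Labels

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Many empirical studies regress an outcome on a variable that is unrecorded for most of the sample, such as the sentiment of a post. The researcher labels $n$ of the $N$ units by hand, trains a model on them, and uses its predictions in the regression. Prediction errors bias the coefficients, so a correction is needed. The natural target for a correction is the *oracle*: the least-squares fit that would be available if all $N$ units were labeled.

The main theorem of Burtch et al. (2023, Theorem 1 and Corollary 2) concerns this target. It treats a regressor $X=f(V)$ that is a finite-valued function of observed features. Assuming unbiased learners whose errors decay polynomially, it states that the EnsembleIV estimator has the oracle's normal limit whenever the labeled and unlabeled samples both grow. That statement needs an additional condition linking the two sample sizes, as a counterexample below shows. This raises the question of how many labels oracle inference requires when any estimator is allowed.

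Other work has approached the problem from several directions. Corrections based on validation data are valid for inaccurate predictions, but their standard errors are then typically of order $n^{-1/2}$ (Robins et al., 1994; Fong and Tyler, 2021; Angelopoulos et al., 2023; Egami et al., 2023; Carlson and Dell, 2025). Chernozhukov et al. (2026) optimize the variance of such corrections at general sample-size ratios. Battaglia et al. (2024) obtain intervals of oracle width with $n\ll N$, in a regime where the uncorrected bias is already of order $N^{-1/2}$. Canen and Enamorado (2026) and Egami and Shin (2026) instead use several measurements with independent errors. To our knowledge, none of these papers determines the number of labels needed to match the oracle.

In this paper, we determine that number and give an estimator that attains it. The method has three ingredients. First, a model trained on the labels supplies an instrument, and it may converge arbitrarily slowly. Second, another model is trained to predict the *outcome*, which is observed for all $N$ units. Third, the labeled units relate the fitted outcomes to the true regressor. We call the method *OutcomeIV*.

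Suppose $f$ belongs to a known class of dimension $d\le N$, which for a binary regressor is the VC dimension. Our results are governed by
$$
\Lambda=\frac{d}{n}\,\log\!\big(e\min\{n,\;N/d\}\big). \tag{1}
$$

They improve on earlier work in three respects.

- First, when $\Lambda\to0$, OutcomeIV differs from the oracle by $O_p(\sqrt{\Lambda/N})$. For a fixed class, **any number of labels tending to infinity suffices, however large $N$ is**. The result is uniform in the feature distribution and the coefficients. It allows controls, biased learners, and heteroscedastic errors with only two moments.
- Second, the result cannot be improved. In the scalar model of Burtch et al., the minimax rate over classes of dimension $d$ is $\sqrt{(1+\Lambda)/N}$, logarithm included. The oracle limit is attainable for all such classes **if and only if $\Lambda\to0$**.
- Third, for an individual fixed class and $n\ll N$, the oracle limit is uniformly attainable if and only if the class has finite dimension.

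## 2 OutcomeIV: Theory and Algorithm

This section sets out the model and builds the estimator. Table 1 collects the notation. The theorems are stated and proved in Appendix A.

**Table 1: Glossary of Notation**

| Notation | Definition |
|---|---|
| $V$, $Y$ | Features and outcome, observed for all $N$ units |
| $X=f(V)$ | Regressor, observed for $n$ units |
| $W$ | Controls, a known function of $V$, possibly absent |
| $R$, $\theta$ | The vectors $(X,W^\top)^\top$ and $(\beta,\Pi^\top)^\top$ |
| $\widehat X$, $\widehat Y$ | Predicted regressor and fitted outcome |
| $\mathbb P_N$ | Average over all units |
| $\widehat\theta^{\,*}$ | The oracle, $(\mathbb P_N RR^\top)^{-1}\mathbb P_N RY$ |
| $[x]_\tau$ | The number $x$ clipped to $[-\tau,\tau]$ |
| $M$, $\ell$ | $M=\min\{n,N/d\}$ and $\ell=\log(eM)$, so that $\Lambda=d\ell/n$ |

### 2.1 The Measurement Error Problem with Few Labels

The units are independent draws from the model
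$$
Y=X\beta+W^\top\Pi+\varepsilon=R^\top\theta+\varepsilon,\qquad X=f(V).
$$
The labeled units form a uniformly random subset of size $n$. For constants $B\ge1$ and $\kappa>0$, we use the following assumptions.

- **Assumption I:** $E[\varepsilon\mid V]=0$ and $E[\varepsilon^2\mid V]\le B$.
- **Assumption II:** $|X|\le1$, $|W|\le B$, $|\theta|\le B$, and $E[RR^\top]\succeq\kappa^2I$.
- **Assumption III:** $f$ lies in a known class $\mathcal F$ of functions with values in a finite set $\mathbb S\subset[-1,1]$. The class has dimension at most $d$, where $1\le d\le N$.

Assumption I says that the features affect the mean outcome only through the regressors. The proof of Burtch et al. conditions on $V$ and uses exogeneity in this form. Assumption III keeps their finite range and replaces their conditions on the learners by a condition on the class. Our first theorem does not need it.

Dimension means Natarajan dimension. It is the largest number of points $v_j$, each with two distinct assigned values, such that every choice of one value per point is realized by some member of $\mathcal F$. For binary functions it is the VC dimension. For measurability, we assume that every member of $\mathcal F$ is a pointwise limit of a sequence from one countable subclass.

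### 2.2 Fitted Outcomes as a Correction

Split the labeled units at random into $D_{train}$, of size $n_{tr}\le n/2$, and $D_{test}$, of size $n_t=n-n_{tr}$. The predictions $\widehat X_i\in[-1,1]$ may use all features and the training labels. The fitted outcomes $\widehat Y_i$ may use these and also all $N$ outcomes. Neither may use the identity of the test units.

Let $Z=(\widehat X,W^\top)^\top$ be the instrument, and define the weighted labeled average
$$
\mathbb P_{lab}\,x=\frac1N\sum_{i\in D_{train}}x_i+\frac{N-n_{tr}}{N\,n_t}\sum_{i\in D_{test}}x_i .
$$
The OutcomeIV estimator is
$$
\widehat\theta=\big(\mathbb P_{lab}\,ZR^\top\big)^{-1}\Big\{\mathbb P_{lab}\,Z\widehat Y+\mathbb P_N\,Z(Y-\widehat Y)\Big\}. \tag{2}
$$
It is set to zero if the matrix is singular.

**Lemma 1.** *Let $\widehat e=\widehat Y-R^\top\theta$. Whenever the inverse exists,*
$$
\widehat\theta-\theta=\big(\mathbb P_{lab}\,ZR^\top\big)^{-1}\big\{\mathbb P_N Z\varepsilon+(\mathbb P_{lab}-\mathbb P_N)Z\widehat e\big\}. \tag{3}
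$$
*Let $E_t$ denote expectation over $D_{test}$ alone. For vectors $x_i$ that do not depend on $D_{test}$,*
$$
E_t|(\mathbb P_{lab}-\mathbb P_N)x|^2\le\frac{2\,\mathbb P_N|x|^2}{n},\qquad E_t|(\mathbb P_{lab}-\mathbb P_N)x|\le2\,\mathbb P_N|x|. \tag{4}
$$

The first term in the braces of (3) is an ordinary full-sample error. The second is the cost of the missing labels. It involves the error of a model trained on $N$ observations, which can be far smaller than that of a model trained on $n$.

Equation (2) has the augmented form of Robins et al. (1994). Our contribution lies in how $\widehat Y$ is trained and in the resulting theory. Learning from an observed auxiliary target to save labels is familiar in self-supervised learning (Lee et al., 2021). It is also known that outcomes alone can give oracle slope estimates in threshold models with a fixed nonzero jump (Chan, 1993).

### 2.3 OutcomeIV Algorithm

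> **Algorithm 1: OutcomeIV**
>
> **Data:** $(V_i,Y_i)$ for all units and $X_i$ for the labeled units.
>
> 1. Train a predictor of $X$ on $D_{train}$ and compute $\widehat X_i$ for all units.
> 2. Fit $Y$ to $V$ on all units and keep the fitted values $\widehat Y_i$.
> 3. Evaluate (2).
>
> **Output:** $\widehat\theta$.

Any learners may be used, and Step 2 needs no sample splitting. By Theorem 1, the estimator matches the oracle if $n\to\infty$, $\widehat X$ is consistent in mean square, and $N\,\mathbb P_N\widehat e^{\,2}/n\to0$ in probability.

### 2.4 Enhancing OutcomeIV with a Clipped Criterion

Under Assumption III, the usual squared-error bound for Step 2 is of order $d\log(eN/d)/N$. It would require the number of labels to grow with $N$. The second inequality in (4) avoids this, because it charges rare large errors only their absolute value. We therefore use a learner designed for a loss that is quadratic near zero and linear beyond a threshold.

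Let $\mathcal G=\{(h,W^\top)\vartheta: h\in\mathcal F,\ |\vartheta|\le B\}$. Its members are bounded by $\Gamma=2B^2$. Put
$$
r^2=\frac{d\ell}{N},\qquad \tau=\min\{2\Gamma,\ r\sqrt n\},\qquad K=4(B+\Gamma^2).
$$
Compare two candidates $u,w\in\mathcal G$ through
$$
T(u,w)=\mathbb P_N\Big[\,[u-w]_\tau\Big(Y-\frac{u+w}{2}\Big)\Big]_K .
$$
Set $\widehat Y_i=\widehat g(V_i)$, where $\widehat g\in\mathcal G$ satisfies
$$
\sup_{u\in\mathcal G}T(u,\widehat g)\le\inf_{w\in\mathcal G}\sup_{u\in\mathcal G}T(u,w)+\frac1N. \tag{5}
$$
Min–max selection through bounded pairwise comparisons follows Audibert and Catoni (2011) and Baraud et al. (2017). Here the outer clipping handles heavy tails, and the inner clipping is tuned to the number of labels. Theorem 2 shows that this learner gives the upper bounds announced in the introduction.

## 3 Benchmarking Studies

### 3.1 Benchmarking with EnsembleIV

Burtch et al. assume that the learners have mean squared error proportional to $n_{tr}^{-\gamma}$. Their proof discards a term of the form $\sqrt{N-n}\cdot o_p(1)$, which need not vanish. For every $\gamma>0$, Proposition 1 in Appendix B gives such learners for which the scaled error of EnsembleIV diverges when $n\ll N^{1/(1+\gamma)}$. The features in that example take eight values, so OutcomeIV matches the oracle there for every $n\to\infty$.

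### 3.2 Benchmarking with All Other Estimators

An informal calculation shows the size of the gain over corrections whose model is trained only on labels. For $n\ge d\ge2$, such a classifier has worst-case error at least of order $d/n$ (Ehrenfeucht et al., 1989). Estimating an error rate of that size from $n$ test labels leaves noise of order $\sqrt d/n$. This is negligible next to $N^{-1/2}$ only if $n\gg\sqrt{dN}$. For OutcomeIV, $n\gg d\log(ed)$ always suffices.

Theorems 3 and 4 give lower bounds that apply to every estimator. For the worst class of dimension $d$, no estimator beats the rate $\sqrt{(1+\Lambda)/N}$, and none has the oracle limit uniformly unless $\Lambda\to0$. For every individual class of dimension $d$, the condition $n/d\to\infty$ is necessary. These bounds hold even with homoscedastic errors and no controls.

## 4 Discussion

When the features affect the outcome only through the regressors, each unlabeled outcome carries information about the function being learned. OutcomeIV uses this information to match the oracle with a number of labels set by the complexity of the class.

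The results have three limitations. First, the gain depends on Assumption I and on $X$ being determined by $V$. Several of the validation methods cited above require neither condition. Second, Theorem 2 requires a known class, and we do not claim that (5) can be solved efficiently. Theorem 1 covers practical learners, but their accuracy must be established separately. Third, the logarithm in (1) is necessary for some classes and unnecessary for others. We leave open the exact threshold for each individual sequence of growing classes.

## Appendix A: Statistical Properties

Limits are taken as $N\to\infty$. The numbers $n$ and $d$, the class, and the distribution may all change with $N$, so the asymptotic bounds are uniform. The quantities $B$, $\kappa$, $\mathbb S$ and $\dim\theta$ stay fixed, and constants $C$ depend only on them.

### A.1 Arbitrary Learners

*Proof of Lemma 1.* Substituting $\widehat Y=R^\top\theta+\widehat e$ and $Y-\widehat Y=\varepsilon-\widehat e$ in (2) gives (3).

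Let $U$ be the complement of $D_{train}$. Then $(\mathbb P_{lab}-\mathbb P_N)x=(|U|/N)(\bar x_{test}-\bar x_U)$, and $D_{test}$ is a simple random sample from $U$. Its mean is unbiased, with total variance at most $\sum_U|x_i|^2/(|U|n_t)$. Since $n_t\ge n/2$, this gives the first bound in (4). The second follows from $E_t\mathbb P_{lab}|x|=\mathbb P_N|x|$. ∎

We measure the errors of the two learners by
$$
a=\{\mathbb P_N(\widehat X-X)^2\}^{1/2},\qquad
\eta=\sqrt N\inf_{t>0}\Big\{\big(\mathbb P_N[\widehat e]_t^2/n\big)^{1/2}+\mathbb P_N\big|\widehat e-[\widehat e]_t\big|\Big\}.
$$
In particular, $\eta^2\le N\,\mathbb P_N\widehat e^{\,2}/n$.

**Theorem 1.** *Let Assumptions I–II hold and $n\to\infty$. If $a+\eta=O_p(\delta)$ for a deterministic $\delta\to0$, then*
$$
\sqrt N\,|\widehat\theta-\widehat\theta^{\,*}|=O_p(\delta+n^{-1/2}).
$$

*Proof.* Apply the first bound in (4) to $Z[\widehat e]_t$ and the second to $Z(\widehat e-[\widehat e]_t)$. As $Z$ is bounded,
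$$
\sqrt N\,E_t|(\mathbb P_{lab}-\mathbb P_N)Z\widehat e|\le C\eta. \tag{6}
$$
Write $\widehat\Sigma=\mathbb P_{lab}ZR^\top$ and $\Sigma_N=\mathbb P_NRR^\top$. By (4) and Cauchy–Schwarz, $\widehat\Sigma-\Sigma_N=O_p(n^{-1/2}+\delta)$. Also $\Sigma_N-E[RR^\top]=O_p(N^{-1/2})$, so both inverses are $O_p(1)$. By (3),
$$
\widehat\theta-\widehat\theta^{\,*}=\widehat\Sigma^{-1}\big\{\mathbb P_N(Z-R)\varepsilon+(\mathbb P_{lab}-\mathbb P_N)Z\widehat e\big\}+(\widehat\Sigma^{-1}-\Sigma_N^{-1})\,\mathbb P_NR\varepsilon .
$$
The instrument does not use the outcomes. Given the features and the instrument, $\mathbb P_N(Z-R)\varepsilon$ therefore has second moment at most $Ba^2/N$. The conditional Markov inequality and (6) show that the term in braces is $O_p(\delta/\sqrt N)$. Finally, $\mathbb P_NR\varepsilon=O_p(N^{-1/2})$. ∎

### A.2 Classes of Finite Dimension

We use three published results.

**(F1)** Under Assumption III, $\mathcal F$ has at most $G(m)=(em|\mathbb S|^2/d)^d$ restrictions to any $m\ge d$ points (Haussler and Long, 1995).

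**(F2)** For $m\ge d$ independent draws, the probability that some $h\in\mathcal F$ agrees with $f$ on all of them while $P(h\ne f)>x$ is at most $2G(2m)2^{-mx/2}$ (Blumer et al., 1989, applied to the sets $\{h\neq f\}$).

**(F3)** Consider a pointwise measurable VC-subgraph class of index at most $\nu$. Suppose it has an envelope $F\le\bar F$, with $\bar F$ constant, and that $\sup_\varphi E\varphi^2\le s^2$. Then, with $\lambda=\log(e+\|F\|_2/s)$ and an absolute constant $C$,
$$
E\sup_\varphi|\mathbb P_N\varphi-E\varphi|\le C\big\{s\sqrt{\nu\lambda/N}+\bar F\nu\lambda/N\big\}.
$$
For $s\le \bar F$, this is Corollary 5.1 of Chernozhukov et al. (2014) with envelope $\max(F,s)$ and the covering bound of van der Vaart and Wellner (1996, Theorem 2.6.7). The case $s>\bar F$ follows from the case $s=\bar F$.

**Lemma 2.** *Under Assumptions I–III, the learner (5) satisfies, for all $t\ge1$,*
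$$
P\big(\eta>14\,t^2\sqrt\Lambda\big)\le C/t .
$$

*Proof.* Let $g=R^\top\theta$, which belongs to $\mathcal G$. For $u\in\mathcal G$, put
$$
z=u-g,\qquad L(u)=E\,z[z]_\tau,\qquad \xi=[z]_\tau(\varepsilon-z/2),\qquad \varphi_u=[\xi]_K+\tfrac18z[z]_\tau .
$$

*Step 1: reduction to a supremum.* Let $\Xi=\sup_u\mathbb P_N\varphi_u$ and $\widehat L=\mathbb P_N\,\widehat e\,[\widehat e]_\tau$. We have $\mathbb P_N\varphi_u=T(u,g)+\frac18\mathbb P_Nz[z]_\tau\ge T(u,g)$. Since $T$ is antisymmetric, (5) gives
$$
\tfrac18\widehat L=\mathbb P_N\varphi_{\widehat g}+T(g,\widehat g)\le\Xi+\sup_uT(u,g)+\tfrac1N\le2\Xi+\tfrac1N. \tag{7}
$$

*Step 2: moments.* Note that $|z|\le2\Gamma$ and $[z]_\tau^2\le z[z]_\tau$. Assumption I gives $E\xi=-L(u)/2$ and $E\xi^2\le(B+\Gamma^2)L(u)$. Clipping $\xi$ changes its mean by at most $E\xi^2/K\le L(u)/4$. Hence
$$
E\varphi_u\le-L(u)/8,\qquad E\varphi_u^2\le CL(u).
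$$
An envelope is $F=\min\{K,\tau(|\varepsilon|+\Gamma)\}+\Gamma\tau$. It satisfies $F\le C$ and $\|F\|_2\le C\tau$.

*Step 3: complexity.* Fix $m\ge d$ points $(v_i,\varepsilon_i)$ and levels $y_i$. The value $\varphi_u(v_i,\varepsilon_i)$ is a piecewise quadratic function of $u(v_i)$ with a bounded number of pieces. Whether it exceeds $y_i$ is thus determined by comparing $u(v_i)$ with a bounded number of thresholds.

Once $(h(v_i))_{i\le m}$ is fixed, these comparisons are the signs of at most $Cm$ affine functions of $\vartheta$. Such functions have at most $(Cm)^{\dim\theta}$ sign patterns. By (F1), the total number of patterns is at most $G(m)(Cm)^{\dim\theta}$. This is below $2^m$ when $m$ is a large enough constant multiple of $d$. So $\{\varphi_u\}$ is VC-subgraph with index at most $Cd$.

*Step 4: localization.* The choice of $\tau$ gives $\tau/r\le2\Gamma\sqrt M$, so $\log(e+C\tau/x)\le C\ell$ for $x\ge r$. By (F3),
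$$
E\sup_{L(u)\le x^2}|\mathbb P_N\varphi_u-E\varphi_u|\le C(xr+r^2)\le Cxr\qquad(x\ge r).
$$
Take $x=tr$. Summing over the set $\{L\le x^2\}$ and the shells $\{4^{j-1}x^2<L\le4^jx^2\}$, $j\ge1$, gives
$$
E\sup_u\frac{|\mathbb P_N\varphi_u-E\varphi_u|}{L(u)+x^2}\le C\sum_{j\ge0}\frac{2^jxr}{4^jx^2}\le\frac Ct .
$$
With probability at least $1-C/t$, this supremum is at most $1/8$. On that event Step 2 gives $\Xi\le x^2/8$. Since $r^2\ge1/N$, inequality (7) then gives $\widehat L\le10t^2r^2$.

*Step 5: the bound on $\eta$.* We have $\mathbb P_N[\widehat e]_\tau^2\le\widehat L$. If $\tau=2\Gamma$, then $\widehat e=[\widehat e]_\tau$. Otherwise $\tau=r\sqrt n$ and $\mathbb P_N|\widehat e-[\widehat e]_\tau|\le\widehat L/\tau$. As $Nr^2/n=\Lambda$, both cases give $\eta\le(\sqrt{10}\,t+10t^2)\sqrt\Lambda$. ∎

We can now state the main upper bound.

**Theorem 2.** *Let Assumptions I–III hold, and let $\widehat Y$ be given by (5).*

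*(a) Take $n_{tr}=\lfloor n/2\rfloor$ and $\widehat X=\widehat f(V)$, where $\widehat f\in\mathcal F$ is computed from the training features and labels and fits those labels. If $\Lambda\to0$, then*
$$
\sqrt N\,|\widehat\theta-\widehat\theta^{\,*}|=O_p(\sqrt\Lambda).
$$

*(b) Suppose there are no controls and $|EX|\ge\kappa$. Take $n_{tr}=0$ and $\widehat X\equiv1$. For each $\epsilon>0$ there is a constant $C_\epsilon$ such that, for all $1\le n,d\le N$,*
$$
P\Big(|\widehat\beta-\beta|>C_\epsilon\sqrt{(1+\Lambda)/N}\Big)\le\epsilon+e^{-n\kappa^2/8}.
$$

*Proof.* (a) Since $\Lambda\ge d/n\ge1/n$, we have $n/d\to\infty$ and $n^{-1/2}\le\sqrt\Lambda$. The function $\widehat f$ is exact on the training units and independent of the others. Integrating (F2) gives
$$
Ea^2\le C\,\frac dn\log(en/d)\le C\Lambda,
$$
where the last step uses $n/d\le M$. Lemma 2 gives $\eta=O_p(\sqrt\Lambda)$. Now apply Theorem 1.

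(b) By (3), $\widehat\beta-\beta=\{\mathbb P_N\varepsilon+(\mathbb P_{lab}-\mathbb P_N)\widehat e\}/\mathbb P_{lab}X$. Hoeffding's inequality gives $|\mathbb P_{lab}X|\ge\kappa/2$ with probability at least $1-e^{-n\kappa^2/8}$. For the numerator, use $E(\mathbb P_N\varepsilon)^2\le B/N$, (6), Lemma 2, and Markov's inequality. ∎

**Corollary 1.** *Fix a class of finite dimension and a distribution satisfying Assumptions I–III. Let $\Sigma=E[RR^\top]$. If $n\to\infty$, with no restriction on $N\ge n$, the estimator of Theorem 2(a) satisfies*
$$
\sqrt N(\widehat\theta-\theta)\rightsquigarrow\mathcal N\big(0,\ \Sigma^{-1}E[RR^\top\varepsilon^2]\,\Sigma^{-1}\big).
$$

*Proof.* Here $\Lambda\le d\log(en)/n\to0$, and the oracle has this limit. ∎

With no controls and constant error variance $\sigma^2$, the limiting variance is $\sigma^2/E[f(V)^2]$. This is the population form of the variance stated by Burtch et al.

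### A.3 Lower Bounds

The lower bounds hold in the scalar homoscedastic model. Put $\kappa=\frac14\min\{|s|:s\in\mathbb S,\ s\ne0\}$. Let $\mathcal P(\mathcal F)$ consist of all distributions without controls such that
$$
f\in\mathcal F,\quad|\beta|\le1,\quad|EX|\ge\kappa,\quad E[\varepsilon\mid V]=0,\quad E[\varepsilon^2\mid V]=\sigma^2\in[\tfrac14,1],\quad E[\varepsilon^4\mid V]\le3 .
$$
Call an estimator *oracle-normal* if the distribution function of $\sqrt{N\,EX^2}\,(\widehat\beta-\beta)/\sigma$ converges to the standard normal one uniformly over $\mathcal P(\mathcal F)$.

We first construct a class on which the regressor is hard to distinguish from independent noise. The construction uses pairwise independent functions, as in statistical-query lower bounds (Blum et al., 1994). The analysis uses the second-moment method for mixtures (Ingster and Suslina, 2003).

**The class.** Suppose $d\ge24$ and let $k=\lfloor d/12\rfloor$. Choose powers of two $q$ and $q'$ such that, with $p=1/q$ and $p'=1/q'$,
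$$
8\sqrt M\le q<16\sqrt M,\qquad \tfrac1{20}\sqrt{p/n}<p'\le\tfrac1{10}\sqrt{p/n}. \tag{8}
$$
Since $p>1/(16n)$, we have $p'\le p\le1/8$. Since $k-1\ge d/36$ and $\log q\ge\ell/2$, we have $q^{1-k}\le e^{-d\ell/72}$.

The feature space is $\mathbb F_q^k\times\mathbb F_{q'}^k$ together with one extra point $v_\circ$. For affine hyperplanes $H\subset\mathbb F_q^k$ and $H'\subset\mathbb F_{q'}^k$, define
$$
f_H(v,v')=1\{v\notin H\},\qquad f_{H,H'}(v,v')=1\{v\notin H,\ v'\notin H'\},
$$
with value one at $v_\circ$. Let $\mathcal F_\star$ be the class of all these functions.

A set shattered by hyperplanes is affinely independent and lies in a hyperplane, so it has at most $k$ points. By Sauer's lemma, $\mathcal F_\star$ has at most $2(12e)^{2k}<2^{12k}$ patterns on $12k$ points. Its VC dimension is therefore at most $d$.

**The two hypotheses.** Fix $\alpha\in(0,1]$ and $b\in(0,1/10]$. Let $V=v_\circ$ with probability $1-\alpha$, and otherwise let $V$ be uniform on the product space. Draw $H$ and $H'$ independently and uniformly. Hypothesis 0 uses $f_H$ and hypothesis 1 uses $f_{H,H'}$. On the product space these functions have means
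$$
m_0=1-p,\qquad m_1=(1-p)(1-p').
$$
Set $\beta_0=b(1-p')$ and $\beta_1=b$, so that $\beta_0m_0=\beta_1m_1$. Let $\Delta=\beta_1-\beta_0=bp'$ and $\sigma_j^2=\frac12-\beta_j^2m_j$.

Under hypothesis $j$, the outcome takes values in $\{-1,0,1\}$, with
$$
P(Y=\pm1\mid V,X)=\tfrac12\big(\sigma_j^2+\beta_j^2X\pm\beta_jX\big). \tag{9}
$$
Its conditional mean is $\beta_jX$ and its conditional variance is $\sigma_j^2$. Every resulting distribution belongs to $\mathcal P(\mathcal F_\star)$.

Let $\bar P_j$ be the law of the observed data, averaged over the hyperplanes. Let $Q_j$ be the law obtained when, for units in the product space, $X$ is instead drawn as Bernoulli$(m_j)$ independently of $V$ and across units.

**Lemma 3.** *For an absolute constant $C$,*
$$
\chi^2(\bar P_j\,\|\,Q_j)\le2\exp\{-d\ell/72+\alpha n+C\alpha Nb^2p\}, \tag{10}
$$
$$
\mathrm{KL}(Q_1\,\|\,Q_0)\le(1+Cb)\,\Delta^2\{(1-\alpha)N+\alpha n\}+\alpha n\,p'^2/p. \tag{11}
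$$

*Proof.* The masses in (9) at $(-1,0,1)$ are $(\frac14,\frac12,\frac14)+O(b)$.

Fix $f$. The likelihood ratio of one observation with respect to $Q_j$ equals one at $v_\circ$. Elsewhere it equals $1+(f(V)-m_j)\rho$, where
$$
\rho=\frac{X-m_j}{m_j(1-m_j)}\ \text{ for a labeled unit},\qquad
\rho=\frac{\pi_1(Y)-\pi_0(Y)}{m_j\pi_1(Y)+(1-m_j)\pi_0(Y)}\ \text{ otherwise}.
$$
Here $\pi_x$ is the mass function (9) at $X=x$. On the product space, $\rho$ is centered and independent of $V$ under $Q_j$. Its second moment is $1/\{m_j(1-m_j)\}$ in the first case and at most $Cb^2$ in the second.

Take independent draws $f,\tilde f$, and let $c$ be their covariance on the product space. The two likelihood ratios of one unit have inner product $1+\alpha cE\rho^2$. The quantity $1+\chi^2$ is the expected product of these factors over all units.

Nonparallel hyperplanes have independent indicators. Hence $c=0$ unless one of the pairs of hyperplanes is parallel or equal, an event of probability at most $2q^{1-k}$. On that event, $|c|\le m_j(1-m_j)\le2p$, so the product is at most $\exp(\alpha n+C\alpha Nb^2p)$. This proves (10).

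For (11), note that $\sigma_0^2-\sigma_1^2=bm_1\Delta$. Changing the hypothesis therefore changes the masses in (9) by $\pm X\Delta/2+O(b\Delta)$ at $\pm1$, and by $O(b\Delta)$ at zero. The inequality
$$
x\log(x/y)-x+y\le\frac{(x-y)^2}{2\min(x,y)}
$$
then bounds the divergence of $Y$ given $X$ by $(1+Cb)\Delta^2$.

A unit at $v_\circ$ contributes at most this amount. A labeled unit in the product space contributes at most this amount plus the divergence of $X$, which is at most $(m_1-m_0)^2/\{m_0(1-m_0)\}\le p'^2/p$.

An unlabeled unit in the product space contributes nothing. Under both hypotheses its outcome is independent of $V$, with mean $\beta_0m_0$ and second moment $\frac12$. These two moments determine a law on $\{-1,0,1\}$. ∎

**Theorem 3.**

*(a) There is an absolute constant $c>0$ with the following property. For all $1\le n,d\le N$, some binary class $\mathcal F$ of VC dimension at most $d$ satisfies*
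$$
\inf_{\widehat\beta}\ \sup_{P\in\mathcal P(\mathcal F)}P\Big(|\widehat\beta-\beta|\ge c\sqrt{(1+\Lambda)/N}\Big)\ge\frac38 .
$$

*(b) Let $n\to\infty$, $n/N\to0$ and $1\le d\le N$. Oracle-normal estimators exist for every sequence of binary classes of VC dimension at most $d$ if and only if $\Lambda\to0$.*

Part (a) matches Theorem 2(b) for all $n$ above a constant.

*Proof.* (a) We use Le Cam's two-point bound. If two mixtures are within total variation $1/4$ and their coefficients differ by $\Delta$, then every estimator errs by at least $\Delta/2$ with probability at least $3/8$ under one of them.

Let $C_0$ be a large constant. If $\Lambda<C_0$, use $\mathcal F=\{1\}$, standard normal errors, and $\beta\in\{0,1/(2\sqrt N)\}$.

Suppose $\Lambda\ge C_0$. Then $n\le d\ell/C_0$, and $d\ge C_0$ because $\ell\le n$. Use $\mathcal F_\star$ with $\alpha=1$ and $b^2=c_0d\ell/(Np)$. By (8) and $d/N\le1/M$,
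$$
b^2\le16c_0\,\ell/\sqrt M\le32c_0 .
$$
Choose $c_0$ so small that $b\le1/10$, $Cb\le1$ and $Cc_0\le1/288$, with $C$ from Lemma 3.

For $C_0$ large, (10) is at most $2e^{-d\ell/144}\le1/64$. Thus each $\bar P_j$ is within total variation $1/16$ of $Q_j$. By (8), the bound (11) is at most $3/100$. Pinsker's inequality puts $Q_0$ within $1/8$ of $Q_1$, so $\bar P_0$ is within $1/4$ of $\bar P_1$. Finally,
$$
\Delta^2=b^2p'^2\ge\frac{b^2p}{400\,n}=\frac{c_0\Lambda}{400\,N}.
$$

(b) If $\Lambda\to0$, apply Theorem 2(a), together with the Berry–Esseen theorem for the oracle.

Otherwise, pass to a subsequence along which $n\le Ad\ell$ for a constant $A$. Since $\ell\le\log(en)$, we have $d\to\infty$. Use $\mathcal F_\star$ with $b^2=8n/(Np)$. Then
$$
b^2\le128\min\big\{\sqrt M\,n/N,\ A\log(eM)/\sqrt M\big\}\to0 .
$$
Indeed, the first entry vanishes along subsequences with bounded $M$, and the second vanishes when $M\to\infty$.

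Fix $\alpha>0$ small enough, depending on $A$, that (10) tends to zero. By (8), $N\Delta^2=8np'^2/p$ lies in $[0.02,0.08]$, and $p'\to0$. Pass to a further subsequence with $\sqrt N\Delta\to s>0$ and $p\to p_\infty\le1/8$.

Suppose $\widehat\beta$ is oracle-normal. Under $\bar P_j$, and hence under $Q_j$,
$$
\sqrt N(\widehat\beta-\beta_0)\rightsquigarrow\mathcal N\Big(js,\ \frac1{2(1-\alpha p_\infty)}\Big).
$$
Divergence cannot increase when the data are replaced by a statistic, and it is lower semicontinuous under weak convergence. Therefore
$$
\liminf\mathrm{KL}(Q_1\|Q_0)\ge s^2(1-\alpha p_\infty)\ge s^2(1-\alpha/8).
$$
But (11) gives $\limsup\mathrm{KL}(Q_1\|Q_0)\le s^2(1-7\alpha/8)$, a contradiction. ∎

Theorem 3 concerns the worst class of each dimension. The next result applies to every class.

**Theorem 4.** *Let $n\to\infty$ and $n/N\to0$. Consider any sequence of classes with values in $\mathbb S$ and dimension exactly $d\in\{1,2,\dots,\infty\}$. An oracle-normal estimator can exist only if $n/d\to\infty$.*

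*Proof.* Suppose $n\le Ad$ along a subsequence. By the pigeonhole principle, we may pass to a further subsequence with the following structure. There are fixed distinct values $s,s'\in\mathbb S$ with $|s|\ge|s'|$, and $D=\lceil n/(A|\mathbb S|^2)\rceil$ points on which the class realizes every pattern in $\{s,s'\}^D$.

Let $V$ be uniform on these points and let $\varepsilon$ be standard normal. Draw the values of $f$ independently, equal to $s$ with probability $3/4$ and to $s'$ otherwise. Let $\mu_2$ and $\varsigma^2>0$ be the second moment and variance of one value. Its mean has magnitude at least $|s|/2\ge2\kappa$. Since $D\to\infty$, the resulting distribution belongs to $\mathcal P(\mathcal F)$ with prior probability tending to one. Also $EX^2\to\mu_2$ in prior probability.

Let $\bar P_0$ and $\bar P_1$ be the mixtures with $\beta=0$ and $\beta=N^{-1/2}$. Draw $f$ and $\tilde f$ independently from the prior conditioned on the features and labels. The Gaussian likelihood gives
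$$
1+\chi^2(\bar P_1\|\bar P_0)=E\exp(\mathbb P_Nf\tilde f)=E\exp\big\{\tfrac12\mathbb P_Nf^2+\tfrac12\mathbb P_N\tilde f^2-J\big\},
$$
where $J=\frac12\mathbb P_N(f-\tilde f)^2\in[0,2]$.

The first two terms in the exponent are bounded, and their sum tends to $\mu_2$ in probability. The draws agree at labeled points and are independent at the others, so
$$
EJ=(1-n/N)(1-1/D)^n\varsigma^2 .
$$
This is bounded away from zero. Hence $\limsup(1+\chi^2)<e^{\mu_2}$.

An oracle-normal estimator would satisfy $\sqrt N\widehat\beta\rightsquigarrow\mathcal N(j,1/\mu_2)$ under $\bar P_j$. Data processing and lower semicontinuity would then give $\liminf(1+\chi^2)\ge e^{\mu_2}$, a contradiction. ∎

Combining Theorems 2(a) and 4 gives the characterization for a fixed class.

**Corollary 2.** *Fix a class with values in $\mathbb S$, and let $n\to\infty$ with $n/N\to0$. An oracle-normal estimator exists if and only if the class has finite dimension.*

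**Remark.** The necessary condition in Theorem 4 is also sufficient for some classes. Take all binary functions on $d$ points, with no controls. Let $\widehat Y$ be the mean outcome at each point, so that $E\eta^2\le Bd/n$. A predictor that fits the training labels errs only at unseen points, whose expected mass is at most $d/n_{tr}$. By Theorem 1, $n/d\to\infty$ then suffices. Classes of the same dimension can therefore have label requirements that differ by the full logarithmic factor in (1).

## Appendix B: A Counterexample for EnsembleIV

**Proposition 1.** *For each $\gamma>0$, there is a model with binary $X$, eight feature values and standard normal errors, together with two learners whose errors satisfy*
$$
E[e_j\mid V]=0,\qquad E[e_j^2\mid V]=n_{tr}^{-\gamma},\qquad E[e_1e_2\mid V]=0,
$$
*for which the following holds. If $n_{tr}=\lfloor n/2\rfloor\to\infty$ and $n^{1+\gamma}/N\to0$, then the estimator in Corollary 2 of Burtch et al. (2023) satisfies $\sqrt{N-n}\,|\widehat\beta_{EIV}-\beta|\to\infty$ in probability.*

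*Proof.* Let $V=(X,\omega_1,\omega_2)$ be uniform on $\{0,1\}\times\{\pm1\}^2$. Let $Y=X+\varepsilon$ with $\varepsilon$ independent of $V$, and put $\zeta=n_{tr}^{-\gamma/2}$. Learner $j$ draws an independent fair sign $s_j$ and predicts $X+\zeta s_j\omega_j$. This gives the stated moments.

By symmetry, we may condition on $s_1=s_2=1$. The mismeasured regressor is $\widehat X=X+\zeta\omega_1$, and the candidate instrument is $Z=X+\zeta\omega_2$.

Their Algorithm 1 returns a multiple of $\widehat{\mathrm{Cov}}(\widehat X,\omega_1)Z-\widehat{\mathrm{Cov}}(Z,\omega_1)\widehat X$, with covariances computed on $D_{test}$. With probability tending to one, this is a nonzero multiple of
$$
\widetilde Z=Z+\widehat c\,(\omega_2-\omega_1),\qquad \widehat c=\frac{\widehat{\mathrm{Cov}}(Z,\omega_1)}{\widehat{\mathrm{Cov}}(\omega_1-\omega_2,\omega_1)} .
$$
The denominator of $\widehat c$ tends to one, so the central limit theorem gives $\sqrt{n_t}\,\widehat c\rightsquigarrow\mathcal N(0,1/4)$.

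Given $D_{test}$, an unlabeled unit satisfies $E[\widetilde Z(Y-\widehat X)]=\zeta\widehat c$ and $E[\widetilde Z\widehat X]=\frac12-\zeta\widehat c$. Consequently,
$$
\widehat\beta_{EIV}-1=\frac{\zeta\widehat c+O_p\big((N-n)^{-1/2}\big)}{1/2+o_p(1)} .
$$
The claim follows because $(N-n)\zeta^2/n_t\to\infty$. ∎
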